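# A Minimax Learner for Heterogeneous Effects in Difference-in-Differences with Latent Traits and Lagged Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional average treatment effect on the treated (CATT) when outcomes and treatment both depend on a latent unit trait and on lagged outcomes. Neither parallel trends nor unconfoundedness given past outcomes then holds in general. The trait may have any dimension and may interact arbitrarily with unobserved aggregate shocks, and selection may depend on the entire past. We determine the minimax mean squared error in this model, up to constants. Suppose there are $n$ units and $T$ pre-treatment periods, the CATT is $\gamma$-smooth in $q$ covariates, and the outcome responds $\beta$-smoothly to $k$ lagged variables. The rate is then

$$n^{-2\gamma/(2\gamma+q)}+T^{-2\beta/(2\beta+k)}.$$

The first term is the rate of a randomized experiment. The second is the rate of an autoregression on a single unit, and it cannot be reduced by adding units. Neither depends on the latent structure. The rate is attained by a balancing learner that needs no estimate of the traits or of the propensity score.

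## 1. Introduction

Difference-in-Differences (DiD) protects against selection on permanent unit characteristics. Adjustment for lagged outcomes protects against selection on recent events. In many applications both kinds of selection occur. Workers enter training because their earnings are permanently low and also because their earnings have just fallen (Ashenfelter & Card, 1985). The usual responses are to impose a linear dynamic model (Arellano & Bond, 1991), or to report both estimates as a bracket (Angrist & Pischke, 2009; Ding & Li, 2019).

Lan, Chang, Dillon and Syrgkanis (2025) give a doubly robust meta-learner for the CATT that is valid under conditional parallel trends or under a lagged outcome assumption. They suggest conditioning on the full outcome history to make the assumption more credible. This leaves two questions. How much confounding does a long history remove when both kinds of selection are present? And can the CATT be learned, given that the nuisance functions then have $T$ or more arguments?

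Earlier work on long panels mostly proceeds by recovering the latent heterogeneity. Athey & Imbens (2025) and Deaner et al. (2025) find units with similar latent traits, under smoothness and rank conditions on a nonparametric factor model. Arkhangelsky & Hirshberg (2023) are closest to our selection model. They justify synthetic control under selection on traits and past outcomes, provided that a unit's conditional mean outcome can be approximated by features of its history. Their simulations show that the method can fail when persistence varies across units. Zhang (2026) also studies both kinds of selection, shows that they can invalidate conditional parallel trends, and proposes an estimator. Chen (2023) needs no outcome model, but bounds regret relative to the best fixed weights. We are not aware of a minimax rate under nonparametric state dependence and unrestricted latent heterogeneity, even for the average effect.

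We answer both questions in such a model.

1. Conditioning on the full history identifies the CATT up to a mean squared bias of order $T^{-2\beta/(2\beta+k)}$ (Proposition 2.5).
2. A balancing learner attains this error plus the error of a randomized experiment, without estimating the nuisance functions (Theorem 3.2).
3. No method does better. Two designs can generate exactly the same data while their effects differ by order $T^{-\beta/(2\beta+k)}$ (Theorems 4.1 and 4.2).

Like synthetic control (Abadie et al., 2010) and stable balancing weights (Zubizarreta, 2015), our learner reweights the controls. The new ingredient is the set of variables that it balances. For each past shock, we construct a proxy for how each unit would have responded *had it been in its current state*.

## 2. Problem Statement

We observe $n$ units in periods $0,\dots,T+1$, with $T\ge3$. No unit is treated, or affected by future treatment, through period $T$. Units with $D_i=1$ are treated in period $T+1$.

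The untreated state of unit $i$ is $S_{it}\in[0,1]^k$. Its first coordinate is the outcome $Y_{it}(0)$, and any others are time-varying covariates. The unit has a permanent trait $U_i$, of which we observe only a component $X_i$. The aggregate shocks $\lambda=(\lambda_1,\dots,\lambda_{T+1})$ are unobserved. Traits and shocks take values in arbitrary standard Borel spaces.

The data are $(X_i,S_{i,0:T},D_i,Y_{i,T+1})_{i\le n}$. Treated outcomes $Y_{i,T+1}(1)$ lie in $[0,1]$. Given $\lambda$, the units are i.i.d., together with their treated outcomes. The target is the CATT under the realized shocks,

$$\theta_0(X)=\mathbb E[Y_{T+1}(1)-Y_{T+1}(0)\mid D=1,X,\lambda].$$

We measure error by $\|\theta\|_{D=1}^2=\mathbb E[\theta(X)^2\mid D=1,\lambda]$. Risks average over both the sample and the shocks.

### 2.1. Assumptions and Identification

Fix constants $\kappa\ge4$, $\beta>0$ and $L\ge2$.

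**Assumption 2.1 (Dynamic outcomes).** For an unknown measurable function $F$,

$$S_{it}=F(U_i,S_{i,t-1},\lambda_t,\varepsilon_{it}),\qquad t=1,\dots,T+1.$$

The pairs $(U_i,S_{i0})$ are i.i.d., and the $\varepsilon_{it}$ are i.i.d. These two collections and $\lambda$ are mutually independent.

**Assumption 2.2 (Selection on traits and history).** We have $D_i=1\{e_i\le\pi_i\}$, where the $e_i$ are i.i.d. uniform and independent of the variables in Assumption 2.1. The propensity $\pi_i=\pi(U_i,S_{i,0:T},\lambda_{1:T})$ is an unknown function with values in $[1/\kappa,1-1/\kappa]$.

The past can only be informative if current states and shocks could have occurred before.

**Assumption 2.3 (Recurrence).**

(a) $F(u,s,\zeta,\varepsilon)$ has a density $f(\cdot\mid u,s,\zeta)$ on $[0,1]^k$ with values in $[1/\kappa,\kappa]$.

(b) For some unknown law $\nu$ and every $t$, we have $\kappa^{-1}\nu\le\mathbb P(\lambda_t\in\cdot\mid\lambda_{1:t-1})\le\kappa\nu$.

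Part (b) holds for all i.i.d. shocks, and it permits serial dependence. Write $m(u,s,\zeta)=\int s_1'f(s'\mid u,s,\zeta)\,ds'$ for the mean of the next outcome.

**Assumption 2.4 (Smooth state dependence).** With $W^\beta$ the $L_2$ Sobolev space on $[0,1]^k$,

$$\mathbb E\int\|m(U,\cdot,\zeta)\|_{W^\beta}^2\,\nu(d\zeta)\le L^2.$$

No smoothness is imposed in $u$ or $\zeta$. The model allows two-way fixed effects $m=a(u)+b(\zeta)$, factor models of any rank, lagged outcome models $m=m(s,\zeta)$, and nonlinear autoregressions that differ across units and shocks.

Throughout, $\lesssim$ hides constants that depend only on $(\kappa,\beta,k)$. In statements where $L$ does not appear, they may also depend on $L$ and on the smoothness and dimension of the CATT.

Let $W=(X,S_{0:T})$ and $g_0(W)=\mathbb E[Y_{T+1}-Y_T\mid D=0,W,\lambda]$. With the full history as controls, the learner of Lan et al. (2025) targets

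$$\theta_{\rm PT}(X)=\mathbb E[Y_{T+1}-Y_T-g_0(W)\mid D=1,X,\lambda].$$

**Proposition 2.5 (Conditioning on the full history).** *Under Assumptions 2.1–2.4,*

$$\mathbb E\|\theta_{\rm PT}-\theta_0\|_{D=1}^2\lesssim T^{-2\beta/(2\beta+k)}.$$

*Remark 2.6.* The history need not reveal the trait. Let $U$ consist of $N\gg T$ independent signs, let the shocks be i.i.d. uniform on $\{1,\dots,N\}$, and let the next state depend only on the sign $u_\zeta$, with $m=1/2+u_\zeta/8$. With probability at least $1-T/N$, the history says nothing about the sign that matters in period $T+1$. All our bounds cover this example, although individual conditional means cannot be recovered from the history.

## 3. Balancing Learner for CATT

Let $\Theta$ be a class of functions of $X$, bounded by 2 and contained in a union of $M$ linear spaces of dimension at most $p$. Put $d=p+\log M$. The case $M=1$ covers series and fixed-feature models. General $M$ covers sparse models and finite nets of arbitrary classes.

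On $\mathbb R^n$, let $\langle z,z'\rangle_n=n^{-1}\sum_iz_iz_i'$, and let $z\circ z'$ be the entrywise product. Define the seminorm

$$|z|_\Theta=\max_P\|Pz\|_n.$$

Here $P$ ranges over the orthogonal projections onto sums of two of the $M$ spaces, evaluated at $X_1,\dots,X_n$. Thus $|z|_\Theta$ measures how much of $z$ could be mistaken for a treatment effect.

Divide $[0,1]^k$ into $K=J^k$ equal cubes. Let $V$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$, with the $L_2$ inner product $\langle\cdot,\cdot\rangle$. The orthogonal projection $\Pi$ onto $V$ satisfies

$$\|\Pi g\|_\infty\le c_\Pi\|g\|_\infty,\qquad\|g-\Pi g\|_2\lesssim K^{-\beta/k}\|g\|_{W^\beta},\tag{1}$$

where $c_\Pi$ depends only on $(\beta,k)$. The first bound follows from equivalence of norms on a cube. The second is the Bramble–Hilbert lemma (Dupont & Scott, 1980).

The learner uses $R=\lfloor(T-1)/2\rfloor$ disjoint past transitions. Transition $r$ goes from period $2r-1$ to period $2r$.

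**Step 1: Lift and denoise.** Define $Z_{ir}\in V$ by $\langle g,Z_{ir}\rangle=Y_{i,2r}\,g(S_{i,2r-1})$ for all $g\in V$. For an array $A=(A_{ir})$ in $V$ and for $g\in V^n$, write $\langle g,A_r\rangle=(\langle g_i,A_{ir}\rangle)_{i\le n}$. Define

$$\|A\|_\square=\sup_{g\in V^n:\ \max_i\|g_i\|_\infty\le1}\Big(\frac1R\sum_r|\langle g,A_r\rangle|_\Theta^2\Big)^{1/2}.$$

This is a variant of the cut norm (Frieze & Kannan, 1999). Let $\hat Z$ minimize $\|Z-A\|_\square$ subject to $\|A_{ir}\|_\infty\le c_\Pi\kappa$ for all $i,r$.

**Step 2: Evaluate at the current state.** Let $\hat G_i$ be the Gram operator on $V$ of the $R$ points $S_{i,2r-1}$, so that $\langle g,\hat G_ig'\rangle=R^{-1}\sum_r(gg')(S_{i,2r-1})$. Obtain $\tilde G_i$ by clipping its eigenvalues to $[1/\kappa,\kappa]$. The placebo outcomes are

$$\tilde Y_{ir}=(\tilde G_i^{-1}\hat Z_{ir})(S_{iT}).$$

**Step 3: Balance.** Let $\hat v$ minimize

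$$\mathcal B(v)=\frac1R\sum_r|v\circ\tilde Y_r|_\Theta^2$$

subject to $v_i=1$ for treated units and $v_i\in[-\kappa,0]$ for controls.

**Step 4: Fit.** Use these weights in the incomplete squared loss of Lan et al. (2025):

$$\hat\theta\in\arg\min_{\theta\in\Theta}\frac1n\sum_i\big\{D_i\theta(X_i)^2-2\hat v_iY_{i,T+1}\theta(X_i)\big\}.$$

We assume as usual that the minimizers exist and are chosen measurably.

Without denoising, $\tilde Y_{ir}$ would vanish unless the earlier state lay in the same cube as the current one. Its variance would then be of order $K$, which would multiply the sampling term in our bound. Step 1 removes this factor.

The main difficulty is that selection depends on the same periods that we use to assess balance. Those periods are therefore not exchangeable with period $T+1$. The next result shows that balance transfers anyway, for all bounded weights. Define

$$\Gamma=\log(2pT)\ \text{ if }M=1,\qquad\Gamma=(d+\log T)\log T\ \text{ if }M>1.$$

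**Proposition 3.1 (Transfer of balance).** *Suppose Assumptions 2.1–2.4 hold. Let $v\in[-\kappa,\kappa]^n$ be any function of $(U_i,S_{i,0:T},D_i)_{i\le n}$ and $\lambda_{1:T}$. Then*

$$\mathbb E|v\circ Y_{T+1}(0)|_\Theta^2\lesssim\mathbb E\,\mathcal B(v)+\frac dn+L^2K^{-2\beta/k}+\frac{K+\Gamma}T.$$

The unknown inverse propensity weights are feasible in Step 3, and their expected imbalance is of order $d/n$. This gives the upper bound.

**Theorem 3.2 (CATT rates).** *Under Assumptions 2.1–2.4,*

$$\mathbb E\|\hat\theta-\theta_0\|_{D=1}^2\lesssim\mathbb E\inf_{\theta\in\Theta}\|\theta-\theta_0\|_{D=1}^2+\frac dn+L^2K^{-2\beta/k}+\frac{K+\Gamma}T.$$

The first two terms are the usual approximation and estimation errors in a randomized experiment. For a linear class, arbitrary interactions between traits and shocks add only $\log(2pT)/T$.

*Remark 3.3 (Computation).* When $M=1$ and $\Theta$ is convex, Steps 3 and 4 minimize convex quadratics over convex sets. In a cube-wise basis, $\|\cdot\|_\square$ is equivalent to an $\ell_\infty\to\ell_2$ operator norm. A semidefinite program approximates that norm within a factor $\sqrt{\pi/2}$ (Nesterov, 1998). Using this relaxation in Step 1, with a box constraint on the coefficients, changes only the constants.

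## 4. Minimax Rates

The term in $T$ is a limit of identification.

**Theorem 4.1 (Observational equivalence).** *For every $T\ge3$ there are two designs, indexed by $\omega=\pm1$, that satisfy Assumptions 2.1–2.4 with i.i.d. uniform signs as shocks and differ only in $\pi$. Condition on any value of $\lambda_{1:T}$ and, in design $\omega$, on $\lambda_{T+1}=\omega$. Then:*

*(i) for every $n$, the data have the same law in both designs;*

*(ii) the two CATTs are constants that differ by at least $c\,T^{-\beta/(2\beta+k)}$, where $c=c(\beta,k)>0$.*

Let $\mathcal P$ be the set of designs that satisfy Assumptions 2.1–2.4, have $X\in[0,1]^q$, and have $\theta_0$ in the unit $\gamma$-Hölder ball almost surely.

**Theorem 4.2 (Minimax rate).** *For all $n\ge1$ and $T\ge3$,*

$$\inf_{\hat\theta}\sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta_0\|_{D=1}^2\ \asymp\ n^{-2\gamma/(2\gamma+q)}+T^{-2\beta/(2\beta+k)}.$$

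*The learner of Section 3 attains this rate. For the unconditional effect on the treated, the minimax rate is $n^{-1}+T^{-2\beta/(2\beta+k)}$.*

The theorem says how long a panel must be to match an experiment. For the average effect, the condition is $T\gtrsim n^{1+k/(2\beta)}$. For the CATT, it is

$$T\gtrsim n^{\frac{2\gamma}{2\gamma+q}\cdot\frac{2\beta+k}{2\beta}}.$$

This allows far fewer periods than units whenever $\gamma/q<\beta/k$. For example, one lag with $\beta=2$ and a Lipschitz CATT in five covariates require only $T\gtrsim n^{5/14}$.

*Remark 4.3 (Scope).* Our assumptions and conditional parallel trends are not nested, since we need recurrent shocks and Markov dynamics given the trait. The learner uses $\kappa$ and the smoothness indices. The lower bound uses the fact that Assumption 2.4 bounds the Sobolev norm in mean square rather than uniformly over units. For $M>1$, we do not know whether the dependence of $\Gamma$ on $d$ is necessary. Theorem 4.2 uses only $M=1$.

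## 5. Extension to Multi-Period Setting

Suppose that the controls remain untreated through period $T+\ell$, and that the target is the CATT in that period. Let $m_\ell(u,s,\zeta_{1:\ell})$ be the mean untreated outcome $\ell$ periods after state $s$, under shocks $\zeta_{1:\ell}$.

Use $R=\lfloor(T-1)/(\ell+1)\rfloor\ge1$ transitions, where transition $r$ goes from period $(\ell+1)r-\ell$ to period $(\ell+1)r$. In Step 4, use $Y_{i,T+\ell}$.

**Proposition 5.1.** *Suppose that Assumptions 2.1–2.3 hold through period $T+\ell$ with shocks i.i.d. from $\nu$, and that Assumption 2.4 holds for $m_\ell$ and $\nu^{\otimes\ell}$. Then Theorem 3.2 holds at horizon $\ell$ with last term $\ell(K+\Gamma)/T$. The constants do not depend on $\ell$.*

## Impact Statement

This work is theoretical. Its guarantees average over aggregate shocks, and they do not protect against a structural break that coincides with treatment.

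## A. Proofs

### A.1. Auxiliary Lemmas

We write $|z|$ for $|z|_\Theta$ when $z\in\mathbb R^n$. Note that $|z|\le\|z\|_n$ and $R\asymp T$. When we condition on $U$ or $S_t$ in Sections A.1–A.3, we mean the values for all units.

Taking $1/2$-nets of the unit spheres of the subspaces that define $|\cdot|$ gives a symmetric set $H$ of unit vectors. It depends only on $X_1,\dots,X_n$ and satisfies

$$\log\#H\lesssim d,\qquad\max_{h\in H}\langle h,z\rangle_n\le|z|\le2\max_{h\in H}\langle h,z\rangle_n.\tag{2}$$

If $N$ variables are sub-Gaussian with variance proxy $\sigma^2$, their largest square has expectation $\lesssim\sigma^2\log(2N)$. Hoeffding's inequality therefore gives, conditionally on any $\sigma$-field that determines the $X_i$,

$$\mathbb E|z|^2\lesssim d/n\quad\text{if the }z_i\text{ are independent, centered and bounded by a constant.}\tag{3}$$

We use the notation

$$m_i(\cdot,\zeta)=m(U_i,\cdot,\zeta),\qquad f_{ir}=f(\cdot\mid U_i,S_{i,2r-2},\lambda_{2r-1}),\qquad\bar f_i=\frac1R\sum_rf_{ir},$$

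$$\bar Z_{ir}=\Pi\big(f_{ir}\,m_i(\cdot,\lambda_{2r})\big),\qquad\bar G_ig=\Pi(\bar f_ig).$$

The operators $\hat G_i$, $\tilde G_i$ and $\bar G_i$ are self-adjoint and block diagonal, with one block of bounded size per cube. Equivalence of norms on a cube gives $\|\tilde G_i^{-1}g\|_\infty\lesssim\|g\|_\infty$ for $g\in V$. In particular, the placebo outcomes are bounded by a constant.

**Lemma A.1 (Denoising).**

*(a) $\mathbb E\|\hat Z-\bar Z\|_\square^2\lesssim K/R+d/n$.*

*(b) $\mathbb E\sup\{\|(\tilde G_i-\bar G_i)g\|_2^2:g\in V,\ \|g\|_\infty\le1\}\lesssim K/R$.*

*Proof.* (a) By (1), $\bar Z$ is feasible in Step 1. Hence $\|\hat Z-\bar Z\|_\square\le2\|Z-\bar Z\|_\square$. By (2),

$$\|Z-\bar Z\|_\square\le2\sup_{g,\ \|\alpha\|_2\le1,\ h_1,\dots,h_R\in H}\ \frac1{n\sqrt R}\sum_{r,i}\alpha_rh_{ri}\langle g_i,Z_{ir}-\bar Z_{ir}\rangle.$$

For fixed $(h_r)$ the sum is bilinear in $(g,\alpha)$. At the cost of a factor 4, we may restrict $g$ and $\alpha$ to $1/2$-nets of their unit balls. The logarithm of the number of remaining triples $(g,\alpha,h)$ is $\lesssim nK+Rd$.

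Fix a triple and condition on $(U,\lambda)$.Order the pairs $(r,i)$ lexicographically. The variables $\langle g_i,Z_{ir}-\bar Z_{ir}\rangle$ are then martingale differences bounded by 2. By Azuma's inequality, the normalized sum has variance proxy $4/(nR)$. The maximal inequality gives the bound $(nK+Rd)/(nR)$.

(b) The spectrum of $\bar G_i$ lies in $[1/\kappa,\kappa]$. Clipping is the Frobenius projection onto the convex set of symmetric matrices with this property. So on each cube $Q$,

$$\|\tilde G_{iQ}-\bar G_{iQ}\|_F\le\|\hat G_{iQ}-\bar G_{iQ}\|_F.$$

Orthonormal basis functions on $Q$ are $O(\sqrt K)$. Each entry on the right is thus an average of $R$ martingale differences with second moment $O(K)$. Finally, the supremum in (b) is at most $K^{-1}\sum_Q\|\tilde G_{iQ}-\bar G_{iQ}\|_F^2$. ∎

The next lemma replaces weights placed at the current states by bounded functions of the state. Its duality argument comes from the dense model theorem (Reingold et al., 2008; Gowers, 2010).

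**Lemma A.2 (Spreading the weights).** *Let $S_1,\dots,S_n$ be independent with densities at most $\kappa$. Let $\mu$ be a probability measure, and let $a_i(s,x)$ be fixed measurable functions bounded by a constant. There is a random variable $\Delta$ with $\mathbb E\Delta^2\lesssim d/n$ such that, for every $v\in[-1,1]^n$, some functions $g_i$ with $\|g_i\|_\infty\le\kappa$ satisfy*

$$\int\Big|\big(v_ia_i(S_i,x)-\langle g_i,a_i(\cdot,x)\rangle\big)_{i\le n}\Big|^2\mu(dx)\le\Delta^2.$$

*Proof.* Give $\mathbb R^n$-valued functions of $x$ the seminorm $(\int|z(x)|^2d\mu)^{1/2}$. The functionals in its dual unit ball have the form $z\mapsto\int\sum_iw_iz_i\,d\mu$. For such a functional, put $\phi_{wi}(s)=\int w_i(x)a_i(s,x)\,d\mu$.

The functions $(\langle g_i,a_i\rangle)_i$ with $\|g_i\|_\infty\le\kappa$ form a convex set. Its support function at $w$ is $\kappa\sum_i\int|\phi_{wi}|$, which is at least $\sum_i\mathbb E|\phi_{wi}(S_i)|$. By the Hahn–Banach theorem, the distance from $(v_ia_i(S_i,\cdot))_i$ to this set is at most

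$$\Delta_0=\sup_w\sum_i\big(|\phi_{wi}(S_i)|-\mathbb E|\phi_{wi}(S_i)|\big),$$

for every $v$.

Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) each cost a factor 2 in $L_2$. Hence

$$\mathbb E\Delta_0^2\le16\,\mathbb E\sup_w\Big(\sum_i\sigma_i\phi_{wi}(S_i)\Big)^2=16\int\mathbb E\big|(\sigma_ia_i(S_i,x))_i\big|^2d\mu\lesssim\frac dn,$$

by (3). Take $\Delta=\Delta_0+1/n$. ∎

The third lemma passes from the observed shocks to a new one, uniformly over the weights. Give $V^n$ the Hilbert norm $\|g\|^2=n^{-1}\sum_i\|g_i\|_2^2$, and define

$$\Phi_r(g,\zeta)=\big|(\langle g_if_{ir},m_i(\cdot,\zeta)\rangle)_{i\le n}\big|.$$

This is a seminorm in $g$, and it is at most $\kappa\|g\|$.

**Lemma A.3 (Unseen shocks).** *There is a random variable $E\ge0$ with $\mathbb EE\lesssim\Gamma$ such that, for all $\|g\|\le1$,*

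$$\sum_r\int\Phi_r(g,\zeta)^2\,\nu(d\zeta)\lesssim\sum_r\Phi_r(g,\lambda_{2r})^2+E.$$

*Proof.* Let $\mathbb E_{r-1}$ condition on $U$ and on all states and shocks through period $2r-1$. This determines the function $\Phi_r$. The conditional law of $\lambda_{2r}$ is at least $\nu/\kappa$.

*Case $M=1$.* We use the matrix supermartingale of Tropp (2011) and a device of Hsu et al. (2012). The seminorm is Euclidean, so

$$\Phi_r(g,\lambda_{2r})^2=\kappa^2\langle g,\Sigma_rg\rangle$$

for an operator $0\preceq\Sigma_r\preceq I$ on $V^n$ of rank at most $p$. Put $Q=\sum_r(\frac12\mathbb E_{r-1}\Sigma_r-\Sigma_r)$.

Since $e^{-\Sigma_r}\preceq I-\Sigma_r/2$, we have $\log\mathbb E_{r-1}e^{-\Sigma_r}\preceq-\frac12\mathbb E_{r-1}\Sigma_r$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+B}\le\operatorname{tr}e^{A+\log\mathbb Ee^B}$ for symmetric $A$ fixed and $B$ random. Applying it for $r=R,\dots,1$ yields $\mathbb E\operatorname{tr}e^Q\le\operatorname{tr}I$. Therefore

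$$\mathbb E\operatorname{tr}(e^Q-I-Q)\le-\mathbb E\operatorname{tr}Q\le pR/2.$$

Let $E$ be the positive part of the largest eigenvalue of $Q$. The function $e^x-1-x$ is nonnegative and at least $e^x/2-1$. Hence $\mathbb Ee^E\le pR+2$, and $\mathbb EE\le\log(pR+2)$. The inequality $\langle g,Qg\rangle\le E$ gives the claim.

*Case $M>1$.* We encode $g$ by the mistakes of an online algorithm, as in Ben-David et al. (2009). By (2), we may take $\Phi_r(\cdot,\zeta)$ to be a maximum of linear functionals indexed by $H$, each of norm at most $\kappa$. Draw auxiliary shocks $\zeta_r'\sim\nu$ independently of everything else.

Fix a dyadic $a\in(0,1]$. Given $g$, start from $\hat g_1=0$. In round $r$, suppose that $\Phi_r(g-\hat g_r,\zeta)>\kappa a$ for some $\zeta\in\{\lambda_{2r},\zeta_r'\}$. Then choose a functional $u$ that attains the maximum, and set $\hat g_{r+1}=\hat g_r+au/\kappa$. Otherwise set $\hat g_{r+1}=\hat g_r$.

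Each update lowers $\|g-\hat g_r\|^2$ by at least $a^2$, so there are at most $a^{-2}$ updates. Record the round, the choice of shock, and the element of $H$ used in each update. There are at most $(1+2R\,\#H)^{1/a^2}$ such records.

A fixed record defines a predictable sequence $\hat g_r$, once earlier auxiliary shocks are added to the filtration. For this sequence let

$$I_r=1\{\Phi_r(\hat g_r,\lambda_{2r})>2\kappa a\},\qquad I_r'=1\{\Phi_r(\hat g_r,\zeta_r')>2\kappa a\}.$$

These indicators are conditionally independent. If $p_r$ is the conditional mean of $I_r'$, then that of $I_r$ is at least $p_r/\kappa$. So

$$\mathbb E_{r-1}\exp\{I_r'/(4\kappa)-I_r\}\le\Big(1+\frac{p_r}{2\kappa}\Big)\Big(1-\frac{p_r}{2\kappa}\Big)\le1.$$

Let $E_a$ be the maximum of $\sum_r\{I_r'/(4\kappa)-I_r\}$ over records. The empty record shows that $E_a\ge0$. The last display gives $\mathbb EE_a\lesssim(d+\log T)/a^2$.

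In a round without an update, $\Phi_r(g,\cdot)$ and $\Phi_r(\hat g_r,\cdot)$ differ by at most $\kappa a$ at both shocks. Thus, for every $g$,

$$\#\{r:\Phi_r(g,\zeta_r')>3\kappa a\}\lesssim\#\{r:\Phi_r(g,\lambda_{2r})>\kappa a\}+a^{-2}+E_a.$$

Multiply by $a^2$ and sum over dyadic $a\in[R^{-1/2},1]$. This gives

$$\sum_r\Phi_r(g,\zeta_r')^2\lesssim\sum_r\Phi_r(g,\lambda_{2r})^2+\sum_a(1+a^2E_a).$$

Integrating out the auxiliary shocks proves the claim. ∎

### A.2. Balance and Identification

*Proof of Proposition 3.1.* For functions of the shock and for sequences, write

$$|z|_\nu^2=\int|z(\zeta)|^2\,\nu(d\zeta),\qquad|z|_R^2=\frac1R\sum_r|z_r|^2.$$

Inner products in the state variable are taken unit by unit.

Given the past, $D$ and $\lambda_{T+1}$, the variables $v_i\{Y_{i,T+1}(0)-m_i(S_{iT},\lambda_{T+1})\}$ are independent, centered and bounded. By (3) and Assumption 2.3(b),

$$\mathbb E|v\circ Y_{T+1}(0)|^2\lesssim d/n+\mathbb E|v\circ m(S_T,\cdot)|_\nu^2.\tag{4}$$

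*From current states to bounded functions.* Condition on $(U,S_{0:T-1},\lambda_{1:T})$. Since $2R\le T-1$, this fixes $\hat Z$ and $\tilde G$. The $S_{iT}$ remain independent, with densities at most $\kappa$.

Apply Lemma A.2 with $\mu$ the equal mixture of $\nu$ and the uniform law on $\{1,\dots,R\}$, placed on their disjoint union. Take $a_i(\cdot,\zeta)=m_i(\cdot,\zeta)$ and $a_i(\cdot,r)=\tilde G_i^{-1}\hat Z_{ir}$. The lemma holds for all weights at once, so it applies to $v/\kappa$.

We obtain functions $g_i$ bounded by $\kappa^2$. The functions $\tilde g_i=\tilde G_i^{-1}\Pi g_i\in V$ are also bounded by a constant, and

$$|v\circ m(S_T,\cdot)|_\nu^2\lesssim|\langle g,m\rangle|_\nu^2+\Delta^2,\qquad|\langle\tilde g,\hat Z\rangle|_R^2\lesssim\mathcal B(v)+\Delta^2.\tag{5}$$

*From placebo outcomes to past means.* By the definition of $\|\cdot\|_\square$,

$$|\langle\tilde g,\bar Z\rangle|_R^2\lesssim|\langle\tilde g,\hat Z\rangle|_R^2+\|\hat Z-\bar Z\|_\square^2.\tag{6}$$

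*From past shocks to a new shock.* We have $\Phi_r(\tilde g,\lambda_{2r})=|\langle\tilde g,\bar Z_r\rangle|$. Convexity and Lemma A.3 give

$$|\langle\tilde g\bar f,m\rangle|_\nu^2\le\frac1R\sum_r\int\Phi_r(\tilde g,\zeta)^2\,\nu(d\zeta)\lesssim|\langle\tilde g,\bar Z\rangle|_R^2+\frac ER.\tag{7}$$

*Removing the state density.* Since $\Pi g_i=\tilde G_i\tilde g_i$ and $\Pi(\bar f_i\tilde g_i)=\bar G_i\tilde g_i$,

$$\langle g_i-\tilde g_i\bar f_i,m_i\rangle=\langle(\tilde G_i-\bar G_i)\tilde g_i,\Pi m_i\rangle+\langle g_i-\tilde g_i\bar f_i,m_i-\Pi m_i\rangle.$$

Using $|z|\le\|z\|_n$, we get

$$|\langle g-\tilde g\bar f,m\rangle|_\nu^2\lesssim\frac1n\sum_i\Big\{\|(\tilde G_i-\bar G_i)\tilde g_i\|_2^2+\int\|m_i-\Pi m_i\|_2^2\,d\nu\Big\}.\tag{8}$$

By Lemma A.1(b) and (1), the right side is bounded uniformly in $g$ by a variable with expectation $\lesssim K/R+L^2K^{-2\beta/k}$.

Combining (4)–(8) with the bounds on $\mathbb E\Delta^2$, $\mathbb E\|\hat Z-\bar Z\|_\square^2$ and $\mathbb EE$ completes the proof. ∎

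*Proof of Proposition 2.5.* Let $\pi^\circ=\mathbb P(D=1\mid W,\lambda)$ and $v^\circ=(D-\pi^\circ)/(1-\pi^\circ)$. By Assumptions 2.1 and 2.2, $\pi^\circ$ does not depend on $\lambda_{T+1}$, and it lies in $[1/\kappa,1-1/\kappa]$. Because $Y_T$ is part of $W$, iterated expectations give

$$\theta_{\rm PT}(X)-\theta_0(X)=\frac{\mathbb E[v^\circ Y_{T+1}(0)\mid X,\lambda]}{\mathbb P(D=1\mid X,\lambda)}.$$

Sample $n$ units from the subpopulation $X=x$. It satisfies our assumptions with a radius $L(x)$ for which $\mathbb EL(X)^2\lesssim L^2$. Take $\Theta$ to be the constants, so that $|z|$ is the absolute value of the sample mean.

Given $\lambda_{1:T}$ and the observed histories, the $v_i^\circ$ are independent and centered, and $\tilde Y$ is fixed. Hence $\mathbb E\mathcal B(v^\circ)\lesssim1/n$ by (3). Jensen's inequality and Proposition 3.1 give

$$\mathbb E\big(\mathbb E[v^\circ Y_{T+1}(0)\mid X=x,\lambda]\big)^2\lesssim\frac1n+L(x)^2K^{-2\beta/k}+\frac{K+\log T}T.$$

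Let $n\to\infty$, choose $J=\lceil T^{1/(2\beta+k)}\rceil$, and integrate over $x$. By overlap, the norm $\|\cdot\|_{D=1}$ is equivalent to the $L_2(P_X)$ norm. ∎

### A.3. Rates

*Proof of Theorem 3.2.* The weights $v_i^*=(D_i-\pi_i)/(1-\pi_i)$ are feasible in Step 3. Given $(U,S_{0:T},\lambda_{1:T})$, they are independent, centered and bounded, and $\tilde Y$ is fixed. Therefore, by (3),

$$\mathbb E\mathcal B(\hat v)\le\mathbb E\mathcal B(v^*)\lesssim d/n.\tag{9}$$

Condition on $\lambda$ and fix $\theta_*\in\Theta$. Put $e=\hat\theta-\theta_*$ and $\xi=Y_{T+1}(1)-Y_{T+1}(0)$. Since $\hat v_iY_{i,T+1}=D_i\xi_i+\hat v_iY_{i,T+1}(0)$, optimality in Step 4 gives

$$\|De\|_n^2\le2\langle D\circ(\xi-\theta_*)+\hat v\circ Y_{T+1}(0),e\rangle_n\le2\|e\|_n\,\Xi,\tag{10}$$

where

$$\Xi=\|\theta_0-\theta_*\|_n+|D\circ(\xi-\theta_0)|+|\hat v\circ Y_{T+1}(0)|.$$

The middle term has second moment $\lesssim d/n$, by (3) applied given $(X,D,\lambda)$.

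To pass to population norms we use Theorem 14.1 of Wainwright (2019). It states that, for a uniformly bounded star-shaped class and any $t$ above its critical radius,

$$\big|\|f\|_n^2-\|f\|_2^2\big|\le\tfrac12\|f\|_2^2+\tfrac12t^2\quad\text{for all }f,$$

with probability at least $1-Ce^{-cnt^2}$.

For the functions bounded by 4 in a space of dimension $2p$, the squared critical radius is $O(p/n)$. Apply the theorem to each of the $M^2$ sum spaces and to their products with $D$, take a union bound, and integrate the tail. This gives a variable $E'\ge0$ with $\mathbb EE'\lesssim d/n$ and

$$\|e\|_n^2\le\tfrac32\|e\|_2^2+E',\qquad\kappa^{-1}\|e\|_2^2\le\|De\|_2^2\le2\|De\|_n^2+E'.$$

With (10), these imply $\|e\|_2^2\lesssim\Xi^2+E'$. Choose $\theta_*$ to be a near-best approximation to $\theta_0$, take expectations, and apply Proposition 3.1 with (9). ∎

*Proof of Proposition 5.1.* Each block of $\ell+1$ periods first draws a state from a density $f_{ir}\in[1/\kappa,\kappa]$. It then draws a vector of $\ell$ shocks with law $\nu^{\otimes\ell}$, and an outcome with conditional mean $m_\ell$. Units are independent given the shocks, and all blocks end before period $T$. The periods after treatment have the same structure, starting from $S_T$. These are the only properties of the transitions used above. The proofs therefore apply with $(m_\ell,\nu^{\otimes\ell})$ in place of $(m,\nu)$ and with $R\asymp T/\ell$. ∎

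### A.4. Lower Bounds

*Proof of Theorem 4.1.* Each unit will have a separate latent response in each cube. A unit visits its current cube about $T/K$ times, so its response there remains uncertain at scale $\sqrt{K/T}$. We select on this response by exactly the amount that offsets the last shock among the controls. The cancellation must hold after every history, including rare ones.

*The outcome model.* Let $J=\lceil4T^{1/(2\beta+k)}\rceil$, $K=J^k$ and $\delta=c_0J^{-\beta}$, for a small constant $c_0\le1/200$. Then $K\ge4$ and $\delta^2T/K\le1$.

Let $j(s)$ be the cube containing $s$. Let $b:[0,1]^k\to[0,1]$ consist of a rescaled copy, in each cube, of a fixed smooth bump supported in the interior. Its integral $b_0>0$ does not depend on $J$.

Put $A=\lfloor1/(100\delta)\rfloor\ge2$ and $w(a)=1-a^2/A^2$.

The trait consists of i.i.d. types $u_j=(a_j,z_j)$ for $j\le K$, and an independent $X$. The integer $a_j\in\{-A,\dots,A\}$ has probabilities proportional to $2^{-|a_j|}$. The bit $z_j$ is uniform and independent of $a_j$.

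For a constant $c_1\in(0,1]$ chosen below, define

$$\mu(a,z,\zeta)=\delta\{a+c_1\zeta(1-z)w(a)\},$$

$$f(s'\mid u,s,\zeta)=1+\tfrac12(z_{j(s')}-\bar z)+b(s)\,\mu(u_{j(s)},\zeta)\operatorname{sign}(s_1'-\tfrac12),$$

where $\bar z=K^{-1}\sum_jz_j$. Let $S_0$ be uniform and independent of $U$, and let $Y_{T+1}(1)=1/2$.

The function $f$ integrates to one. Since $|\mu|\le0.02$, it lies in $[0.48,1.52]$. The mean function is

$$m(u,s,\zeta)=m_0(z_{1:K})+\tfrac14b(s)\,\mu(u_{j(s)},\zeta),$$

with $m_0\in[0,1]$. The squared $W^\beta$ norm of the second term is $\lesssim J^{2\beta}K^{-1}\sum_j\mu(u_j,\zeta)^2$. This follows by scaling for integer $\beta$ and by interpolation otherwise. Its expectation is $\lesssim c_0^2$. So Assumptions 2.1, 2.3 and 2.4 hold when $c_0$ is small.

*Posterior uncertainty.* Fix a history $(S_{0:T},\lambda_{1:T})$ and let $j=j(S_T)$. Also fix the types $u_{-j}$ of the other cubes. Let $\rho(a,z)>0$ be the conditional law of $u_j$.

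**Claim.** There is an absolute constant $c_2\in(0,1]$, independent of $c_1$, with the following property. For every history and every $|a|<A$, there are $a'\in\{a-1,a\}$ and $z'\in\{0,1\}$ such that

$$\min\{\rho(a',z'),\rho(a'+1,z')\}\ge c_2\,\rho(a,0).$$

To prove the claim, let $N=\#\{1\le t\le T:j(S_{t-1})=j\}$.

Suppose first that $N\le20T/K$. Changing $(a,0)$ to $(a\pm1,0)$ alters only $N$ factors of the likelihood. Each factor $f$ becomes $f+d_\pm$, where

$$|d_\pm|\le2\delta,\qquad|d_++d_-|\le2\delta/A^2\le400\,\delta^2.$$

Thus $(f+d_+)(f+d_-)/f^2\ge1-C\delta^2$ for an absolute constant $C$. Take $c_0$ small enough that $C\delta^2\le1/2$. Including the prior ratio,

$$\frac{\rho(a+1,0)\,\rho(a-1,0)}{\rho(a,0)^2}\ge\tfrac14e^{-2C\delta^2N}\ge\tfrac14e^{-40C}.$$

So one of the two neighbours has mass at least a constant times $\rho(a,0)$, and the claim holds with $z'=0$.

Suppose instead that $N>20T/K$. Change $(a,0)$ to $(a,1)$ or to $(a+1,1)$. The likelihood factor for period $t$ gains $\frac12\,1\{j(S_t)=j\}$ and loses at most

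$$\epsilon_t=\frac1{2K}+2\delta\,1\{j(S_{t-1})=j\}.$$

It is therefore multiplied by at least $(5/4)^{1\{j(S_t)=j\}}(1-3\epsilon_t)$, where $3\epsilon_t\le1/2$. Since $j(S_T)=j$, at least $N$ periods $t\in\{1,\dots,T\}$ have $j(S_t)=j$. The log likelihood ratio is thus at least

$$N\log(5/4)-3T/K-12\delta N\ge0.16N-3T/K\ge0.$$

The prior ratio is at least $1/2$, so the claim holds with $a'=a$ and $z'=1$.

*The selection rules.* Set $c_1=c_2/6$. We build a signed measure $\eta$ on the types. For each $|a|<A$, take the pair given by the claim. Put mass $c_1\rho(a,0)w(a)$ at $(a'+1,z')$, and the negative of this mass at $(a',z')$. Let $\eta$ be the sum of these contributions.

Each type receives at most three contributions, and $w(\pm A)=0$. Hence

$$|\eta|\le\rho/2,\qquad\sum_a\eta(a,z)=0\ \text{ for }z=0,1,\qquad\sum_{a,z}\eta\,a=c_1\sum_{a,z}\rho\,(1-z)w(a).\tag{11}$$

In design $\omega$, set

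$$\pi=\tfrac12\{1+\omega\,\eta(u_j)/\rho(u_j)\}\in[1/4,3/4].$$

This is a function of $(U,S_{0:T},\lambda_{1:T})$, so Assumption 2.2 holds.

*Equality of the observed laws.* Given the history and $u_{-j}$, the treatment probability is $1/2$ in both designs. The type $u_j$ has law $\rho-\omega\eta$ among the controls and $\rho+\omega\eta$ among the treated. By (11), the law of $z_j$ does not depend on $\omega$ in either group.

Now let $\lambda_{T+1}=\omega$. The last identity in (11) gives

$$\sum(\rho-\omega\eta)\,\mu(\cdot,\omega)=\delta\sum\rho\,a-\delta c_1\sum\eta\,(1-z)w,$$

which does not depend on $\omega$. The density $f$ is affine in $z_j$ and $\mu$. So the next state of a control has the same law in both designs. Treated outcomes are constant, and units are i.i.d. given the shocks. This proves (i).

*Separation of the effects.* Among the treated,

$$\sum(\rho+\omega\eta)\,\mu(\cdot,\omega)=\delta\sum\rho\,a+\delta c_1\sum\eta\,(1-z)w+2\omega\delta c_1\sum\rho\,(1-z)w.$$

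The two CATTs are therefore constants that differ by

$$\delta c_1\,\mathbb E\big[b(S_T)(1-z_{j(S_T)})\,w(a_{j(S_T)})\,\big|\,\lambda_{1:T}\big].$$

Given the trait, $S_T$ has density at least $1/3$. Each cube has type $(0,0)$ with probability at least $1/6$. The difference is thus at least $\delta c_1b_0/18$, which proves (ii). ∎

*Proof of Theorem 4.2.* For the upper bound, take $J=\lceil T^{1/(2\beta+k)}\rceil$. Let $\Theta$ consist of the piecewise polynomials of degree less than $\lceil\gamma\rceil$, on a regular partition of $[0,1]^q$, that are bounded by 2. Choose the partition so that

$$p\asymp\min\{n^{q/(2\gamma+q)},\,T^{q/(2\gamma)}\}.$$

By Taylor's theorem, the squared approximation error is $\lesssim p^{-2\gamma/q}\lesssim n^{-2\gamma/(2\gamma+q)}+1/T$. Also $M=1$, so $\Gamma\lesssim\log T\lesssim K$. Theorem 3.2 gives the stated rate.

For the lower bound in $T$, let $\theta_+$ and $\theta_-$ be the two constants in Theorem 4.1. The event $\lambda_{T+1}=\omega$ has probability $1/2$, and the data have the same law in the two designs on these events. So the average of the two risks of any estimator is at least

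$$\tfrac18\,\mathbb E(\theta_+-\theta_-)^2\gtrsim T^{-2\beta/(2\beta+k)}.$$

For the lower bound in $n$, take i.i.d. uniform states, uniform $X$ and $\pi=1/2$. Let $Y_{T+1}(1)$ be Bernoulli with mean $1/2+\theta_0(X)$, where $|\theta_0|\le1/4$. The problem is then binary regression with at most $n$ observations. Assouad's lemma, applied to bumps of width $n^{-1/(2\gamma+q)}$, gives the classical bound $n^{-2\gamma/(2\gamma+q)}$ (Tsybakov, 2009, Chapter 2).

For the unconditional effect, take $X$ constant and $p=1$ in the upper bound. In the lower bound, replace the regression problem by estimation of a Bernoulli mean, which has risk of order $1/n$. ∎
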